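# Probe Length and Distortion for Point Sets under Translation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One can describe a point set without reference to its position by counting the patterns that occur in it. Cho and Mount use such counts to embed integer sets of at most $n$ points into $L_1$ with distortion $O(\log^2 n)$, where the distance is the size of the symmetric difference after the best translation. Their patterns, called probes, have up to $\Theta(n\log n)$ positions, although three-point counts already determine a set up to translation. We determine, up to logarithmic factors, how far the probes can be shortened.

An embedding has order at most $k$ if it is a linear function of the counts of patterns with at most $k$ points. We prove that every such embedding into $L_1$ has distortion $\Omega(n/k^2)$, even if it is randomized and the inputs are subsets of $\{0,\dots,n-1\}$. For an arbitrary target norm the distortion is $\Omega(\sqrt n/k^2)$. Conversely, we construct a deterministic embedding into $L_1$ of order $O(\sqrt n\log^4 n)$ and distortion $O(\log^2 n)$. Its target dimension is large: quasi-polynomial on grids of polynomial size.

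**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Pattern matching

**General Terms:** Theory

**Keywords:** Point pattern matching, embedding, lower bounds, homometric sets, polynomial method.

## 1. INTRODUCTION

Similarity search among point sets becomes easier if each set can be replaced by a vector that does not change under translation. Histograms are a natural source of such vectors. The histogram of pairwise differences is the simplest, but it cannot tell homometric sets apart. The histogram of triples has no such defect, since it determines a finite set of integers up to translation [15].

Search requires more than uniqueness: distances between the vectors must reflect distances between the sets. Cho and Mount [5] pursue this goal by sliding a random list of positions, called a *probe*, along the set, and recording the histogram of the bit patterns that it sees. Their shortest probes have logarithmic length, but their longest have length $\Theta(n\log n)$. We ask whether long probes are needed. Could triples, or patterns of polylogarithmic size, give a comparable guarantee if their counts were combined in the best possible way?

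We follow the notation of [5]. Let $\mathbb Z_u=\{0,\dots,u-1\}$. For $U\subseteq\mathbb Z^d$, let $U(\le n)$ be the family of subsets of $U$ with at most $n$ points. The distance between two sets is
$$\langle P\,\Delta\,Q\rangle=\min_{t\in\mathbb Z^d}|(P+t)\,\Delta\,Q|.$$
Every map $\Psi$ from $U(\le n)$ to a vector space has a unique expansion
$$\Psi P=\sum_{S\subseteq P}v_S,\qquad\text{where}\quad v_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\Psi R. \tag{1}$$
The *order* of $\Psi$ is the largest $|S|$ with $v_S\ne0$. It is the degree of $\Psi$ as a polynomial in the membership bits of $P$.

We call $\Psi$ an *invariant* if it takes equal values on translates. In that case $v_S$ depends only on the translation class of $S$. The invariants of order at most $k$ are therefore exactly the linear functions of the *$k$-deck*, which counts the subsets of $P$ of size at most $k$ in each translation class.

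A probe of length $k$ reads $k$ bits at each placement, so its histogram has order at most $k$. Weighting, concatenating and hashing histograms are linear operations, and they do not raise the order. On subsets of $\mathbb Z_n$, the initial reduction of [5] modulo a prime is the identity. The definition thus covers every variant of that construction with probes of length at most $k$, however many probes are used and however they are chosen. Some restriction such as linearity is unavoidable, since every invariant is a nonlinear function of the 3-deck.

A randomized invariant into a normed space has *distortion* at most $D$ if, after a fixed rescaling, each pair $P,Q$ satisfies

- $\|\Psi P-\Psi Q\|\le\langle P\,\Delta\,Q\rangle$ always, and
- $\|\Psi P-\Psi Q\|\ge\langle P\,\Delta\,Q\rangle/D$ with probability at least $1/2$.

This is the type of guarantee stated in [5]. For a deterministic map it is the usual notion of distortion. We write $\log$ for the binary logarithm, and all implied constants are absolute.

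**Theorem 1.** *Let $n$ be sufficiently large and $k\ge1$. Let $\Psi$ be a randomized invariant on $\mathbb Z_n(\le n)$ of order at most $k$ and distortion $D$.*

*(i) If the target is an $L_1$ space of any dimension, then $D=\Omega(n/k^2)$.*

*(ii) If the target is any normed space, then $D=\Omega(\sqrt n/k^2)$.*

*(iii) If $\Psi$ is just a weighted concatenation, in the $L_1$ norm, of histograms of probes of length at most $k$ in cyclic groups of size at least $n$, then $D=\Omega(n^2/k^2)$.*

**Theorem 2.** *For all $n\ge2$ and $d\ge1$, there is a deterministic invariant $\Psi:\mathbb Z^d(\le n)\to\ell_1$ of order $O(\sqrt n\log^4n)$ and distortion $O(\log^2n)$. If $u^d\le n^c$, its restriction to $\mathbb Z_u^d(\le n)$ uses $2^{O((1+c)\log^3n)}$ coordinates.*

Theorem 1(i) extends by restriction to $\mathbb Z_u^d(\le n)$ for all $u\ge n$. On these grids, the least order that permits $L_1$ distortion $O(\log^2 n)$ therefore lies between
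$$\Omega(\sqrt n/\log n)\qquad\text{and}\qquad O(\sqrt n\log^4n).$$
Patterns of polylogarithmic size incur nearly linear distortion. By part (iii), comparing histograms entry by entry achieves distortion $O(\log^2 n)$ only with probes of length $\Omega(n/\log n)$. The quadratic saving in Theorem 2 thus depends on combining different entries. That theorem shows that the threshold in Theorem 1(i) is correct. It does not match the dimension or the running time of [5].

We are not aware of an earlier bound relating order to distortion for this metric. Khot and Naor [13] prove an $\Omega(\log n)$ lower bound for all $L_1$ embeddings of binary strings under cyclic shifts. Sketches for that metric are studied in [9] and the papers cited there. The literature on decks [12, 15] and on degrees of separating invariants [10] concerns the order needed for uniqueness. Cahill, Iverson and Mixon [3] show that differentiability obstructs bi-Lipschitz invariants of linear group actions. Their obstruction is infinitesimal, whereas on our discrete domain every invariant is a polynomial.

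We now outline the proofs. For Theorem 1(i), consider the change in $\Psi$ caused by inserting one point. This is a bounded polynomial in the remaining bits. A Bernstein inequality for $L_1$-valued polynomials shows that its quadratic coefficients have average norm $O(k^2/n)$. These coefficients are all that distinguishes a triple from its mirror image. The argument is an instance of the polynomial method of Nisan and Szegedy [14], whose block-sensitivity argument we adapt for part (ii). Related vector-valued inequalities, also using complex arguments, are due to Eskenazis and Ivanisvili [7].

For Theorem 2, we choose a random point of $P$ as an anchor and sample $O(\log^2n)$ witnesses that rule out the other possible anchors, one distance scale at a time. The resulting map depends only on short patterns, apart from its sampling weights and normalizations. At scale $r$, evaluating a weight takes degree about $\sqrt{n/r}$. Only $O(r)$ translations matter at that scale, so normalizing takes degree about $\sqrt r$. The product is $\sqrt n$ at every scale.

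Several of these ingredients have precedents. Ruling out alignments with few witnesses goes back to Vishkin [17], and square-root savings for alignment occur in quantum string algorithms [1]. Our hierarchy resembles quadtree embeddings [11] and their data-dependent versions [4]. The telescoping of growth rates is borrowed from [8].

## 2. PRELIMINARIES

We will use three consequences of (1). A sum of functions of order at most $k$ has order at most $k$, and this includes infinite sums with finitely many nonzero terms at each $P$. The order of a product is at most the sum of the orders. Hence a polynomial of degree $h$ in functions of order at most $k$ has order at most $hk$.

For a finite set $P\subset\mathbb Z^d$ and $t\in\mathbb Z^d$, define
$$E(t)=\{p\in P: p+t\notin P\},\qquad \delta(t)=|E(t)|,\qquad c(t)=|P|-\delta(t).$$
We add a superscript $P$ when the set is not clear from context. Since $2\delta(t)=|P\,\Delta\,(P+t)|$, the function $\delta$ is symmetric and subadditive. We have $\sum_tc(t)=|P|^2$. If $P$ is nonempty, then $\delta(t)\ge1$ for all $t\neq0$.

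A standard sumset argument shows that few translations nearly preserve $P$.

**Lemma 2.1.** *If $0<r\le|P|/2$, then at most $8r+1$ vectors $t$ satisfy $\delta(t)\le r$.*

*Proof.* Let $B$ be the set of these vectors, and let $h=\lfloor|P|/(2r)\rfloor\ge|P|/(4r)$. Because $\mathbb Z^d$ is an ordered group, finite nonempty sets satisfy $|A+B|\ge|A|+|B|-1$. So the $h$-fold sumset of $B$ has at least $h(|B|-1)+1$ elements. Each has $c(t)\ge|P|/2$ by subadditivity, so there are at most $2|P|$ of them. Thus $|B|-1\le2|P|/h\le8r$. □

**Lemma 2.2.** *Let $K\ge1$ and $0<\varepsilon<1/2$. The function $e^{-x}$ on $[0,K]$ and the function $1/x$ on $[1/2,K]$ can each be approximated within $\varepsilon$ by a polynomial of degree $O(\sqrt K\log(1/\varepsilon))$.*

*Proof.* For $e^{-x}$, degree $O\big(\sqrt{\max(K,\log(1/\varepsilon))\log(1/\varepsilon)}\big)$ suffices [16, Theorem 4.1].

For $1/x$, let $y$ be the decreasing affine map of $[1/2,K]$ onto $[-1,1]$, so that $y(0)\ge1+1/K$. Put $q(x)=T_h(y(x))/T_h(y(0))$, where $T_h$ is the Chebyshev polynomial of degree $h$. Then $(1-q(x))/x$ is a polynomial, and its error is $|q(x)|/x\le4(1+K^{-1/2})^{-h}$. □

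We also use two classical facts. *Markov's inequality* [2] states that a real polynomial $q$ of degree at most $k$ with $|q|\le1$ on $[0,1]$ has $|q'(0)|\le2k^2$. *M. Riesz's interpolation formula* [18, Chapter X] gives real nodes $\theta_j$ and coefficients $\beta_j$, depending only on $k$, such that every trigonometric polynomial $g$ of degree at most $k$ satisfies
$$g'(0)=\sum_{j=1}^{2k}\beta_j\,g(\theta_j),\qquad\text{where}\quad\sum_j|\beta_j|=k. \tag{2}$$

## 3. LOWER BOUNDS

This section proves Theorem 1. The geometry of $L_1$ enters through the following lemma, in which $e_a$ is the $a$th unit vector.

**Lemma 3.1.** *Let $F:\{0,1\}^m\to L_1$ have degree at most $k$, and suppose that $\|F(x)\|_1\le1$ for all $x$. Then*
$$\frac1m\sum_{a=1}^m\|F(e_a)-F(0)\|_1\le\frac{4k}{\sqrt m}.$$

*Proof.* First let $f$ be a real function of degree at most $k$ on the cube. Its multilinear extension to $\mathbb C^m$ is
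$$f(z)=\sum_{x\in\{0,1\}^m}f(x)\prod_az_a^{x_a}(1-z_a)^{1-x_a}.$$
Consider the ellipse
$$\zeta(\theta)=\frac{1-\cos\theta}2+\frac{i\sin\theta}{2\sqrt m}.$$
Put $z_a(\theta)=\zeta(\theta)$ if $f(e_a)\ge f(0)$, and $z_a(\theta)=\overline{\zeta(\theta)}$ otherwise. Then $g(\theta)=f(z(\theta))$ is a trigonometric polynomial of degree at most $k$, and
$$g'(0)=\frac{i}{2\sqrt m}\sum_a|f(e_a)-f(0)|.$$
Conjugation changes neither $|\zeta|$ nor $|1-\zeta|$. Writing $|x|$ for the number of ones in $x$, we obtain from (2)
$$\frac1{2\sqrt m}\sum_a|f(e_a)-f(0)|\le\sum_j|\beta_j|\sum_x|f(x)|\,|\zeta(\theta_j)|^{|x|}\,|1-\zeta(\theta_j)|^{m-|x|}.$$
The weights on the right do not depend on $f$. We may therefore apply this to each coordinate of $F$ and sum, or integrate, to get
$$\frac1{2\sqrt m}\sum_a\|F(e_a)-F(0)\|_1\le k\max_\theta\big(|\zeta(\theta)|+|1-\zeta(\theta)|\big)^m.$$
With $y=(1-\cos\theta)/2$ we have
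$$|\zeta|^2=y\Big(y+\frac{1-y}m\Big),\qquad|1-\zeta|^2=(1-y)\Big(1-y+\frac ym\Big).$$
By Cauchy–Schwarz, $|\zeta|+|1-\zeta|\le\sqrt{1+1/m}$. The maximum above is therefore at most $\sqrt e<2$. □

**Proof of part (i).** Let $m=\lfloor(n-1)/2\rfloor$, and shift the universe so that it contains $\{-m,\dots,m\}$. For $1\le a,b\le m$, let $S_{ab}=\{-a,0,b\}$, and let $v_{ab}$ be its coefficient in (1).

The sets $S_{ab}$ and $S_{ba}$ have the same pairwise distances. Their terms of order at most two cancel, so
$$\Psi S_{ab}-\Psi S_{ba}=v_{ab}-v_{ba}.$$
For $a\ne b$ these sets are at distance 2, and hence $\mathbb E\|v_{ab}\|+\mathbb E\|v_{ba}\|\ge1/D$. Summing over pairs gives
$$\mathbb E\sum_{a,b}\|v_{ab}\|\ge\frac{m(m-1)}{2D}. \tag{3}$$

Now fix the random choices. For $x,y\in\{0,1\}^m$, define
$$R(x,y)=\{-a:x_a=1\}\cup\{b:y_b=1\},\qquad F(x,y)=\Psi(R(x,y)\cup\{0\})-\Psi R(x,y).$$
Then $\|F\|_1\le1$, the degree of $F$ is at most $k$, and the coefficient of $x_ay_b$ is $v_{ab}$. Form the concatenation
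$$G(y)=\frac1m\big(F(e_a,y)-F(0,y)\big)_{a=1}^m.$$
This is again an $L_1$-valued polynomial of degree at most $k$. Lemma 3.1, applied in the variable $x$, gives $\|G(y)\|_1\le4k/\sqrt m$ for every $y$. Applying the lemma to $G$ gives
$$\frac1{m^2}\sum_{a,b}\|v_{ab}\|_1=\frac1m\sum_b\|G(e_b)-G(0)\|_1\le\frac{16k^2}m.$$
Together with (3), this yields $D\ge(m-1)/(32k^2)$. □

**Proof of part (ii).** Choose $P=\{p_1<\dots<p_h\}\subseteq\mathbb Z_n$ with $h=\Omega(\sqrt n)$ and with all positive differences distinct [6]. Its mirror image $Q=n-1-P$ has the same property. An integer has at most two ordered representations as a sum of two elements of $P$. So every translate of $Q$ meets $P$ in at most two points, and $\langle P\,\Delta\,Q\rangle\ge2h-4$.

Fix the random choices, and let $f$ be the composition of $\Psi$ with a real linear functional of norm one. For $B\subseteq\{1,\dots,n-1\}$, put
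$$F(B)=f\big((n-1-B)\cup\{n-1\}\big)-f(n-1-B).$$
This function has order at most $k$, and $|F|\le1$. The sets $B_i=\{p_i-p_j:j<i\}$ are pairwise disjoint. Inserting the points of $P$ from left to right and using invariance gives $f(P)-f(\emptyset)=\sum_iF(B_i)$.

Select each $B_i$ independently with probability $y$, and let $q(y)$ be the expectation of $F$ on the union of the selected sets. By disjointness, $q$ is a polynomial of degree at most $k$. Also $|q|\le1$ on $[0,1]$, and $q'(0)=\sum_i(F(B_i)-F(\emptyset))$. Markov's inequality gives
$$|f(P)-f(\emptyset)-hF(\emptyset)|\le2k^2.$$
The same holds for $Q$, so $|f(P)-f(Q)|\le4k^2$. Since the functional was arbitrary, $\|\Psi P-\Psi Q\|\le4k^2$ always. Thus $D\ge(2h-4)/(4k^2)$. □

**Proof of part (iii).** Regard a probe $\pi$ as a set of at most $k$ residues modulo some $s\ge n$. Its histogram is the sum, over the $s$ shifts $t$, of the unit vector indexed by the pattern of $P+t$ on $\pi$. Let $a_\pi\ge0$ be its weight in $\Psi$.

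The histograms of $\emptyset$ and $\{0\}$ are at distance $2|\pi|$, so $\sum_\pi2a_\pi|\pi|\le1$. By (1), a shift $t$ contributes to $v_{ab}$ only if $S_{ab}+t\subseteq\pi$, and its contribution then has norm at most $8a_\pi$. At most $|\pi|^3$ triples $(a,b,t)$ satisfy this containment. Hence
$$\sum_{a,b}\|v_{ab}\|_1\le8\sum_\pi a_\pi|\pi|^3\le4k^2,$$
and (3) gives $D\ge m(m-1)/(8k^2)$. □

The proof of part (i) compares three-point sets, but the $\sqrt n$ threshold persists when small sets are excluded.

**Corollary 3.1.** *An invariant of order at most $k$ into $L_1$ has distortion $\Omega(\sqrt n/k)$ even on the subsets of $\mathbb Z_n$ with at least $n/2$ points.*

*Proof.* Let $I=\{1,\dots,n-1\}$ and $m=\lfloor n/2\rfloor-1$. For $A\subseteq\{1,\dots,m\}$, put $F(A)=\Psi(I\setminus A)-\Psi((I-1)\setminus A)$. Then $\|F\|_1\le2$ and $F(\emptyset)=0$. When $A$ is a singleton, the two sets are at distance 2, so $\mathbb E\|F(A)\|_1\ge1/D$. Lemma 3.1 gives $1/D\le8k/\sqrt m$. □

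## 4. TRANSLATION-INVARIANT MAPPING

In this section we construct an invariant $\Phi$ of distortion $O(\log^2n)$. In Section 5 we approximate it by one of low order. Probability is used only to describe the coordinates of $\Phi$, which is itself deterministic. From now on all norms are $\ell_1$ norms.

Let $\ell=\lceil\log n\rceil$. The *scales* are the elements of $\mathcal R=\{1,2,4,\dots,2^\ell\}$. Fix a nonempty $P\in\mathbb Z^d(\le n)$. For $r\ge1$, define
$$W_r(0)=1,\qquad W_r(t)=e^{-\delta(t)/r}-e^{-|P|/r}\quad(t\ne0),$$
$$Z_r=\sum_{t\in\mathbb Z^d}W_r(t),\qquad w_r(t)=W_r(t)/Z_r.$$
These weights are symmetric and vanish outside $P-P$. In particular, $1\le Z_r\le n^2$.

We add one formal translation $\infty$, with
$$E(\infty)=P,\qquad\delta(\infty)=|P|,\qquad w_r(\infty)=e^{-|P|/(6\ell r)}.$$
A starred sum ranges over $\mathbb Z^d\cup\{\infty\}$, and an unstarred sum over $t$ ranges over $\mathbb Z^d$. Put
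$$\bar\delta_r=\sum_tw_r(t)\delta(t),\qquad\mu_r=\frac1r{\sum_t}^{*}w_r(t)\delta(t).$$

The next three lemmas show that the weights have small total mass, detect every shift at their own scale, and change slowly with $P$.

**Lemma 4.1.** *We have $Z_r\le12r$ and $\sum_{r\in\mathcal R}\mu_r\le18\ell$.*

*Proof.* By Lemma 2.1, the vectors with $\delta(t)\le|P|/2$ contribute at most
$$\int_0^\infty(8y+1)e^{-y/r}\,\frac{dy}r=8r+1$$
to $Z_r$. Each other vector has $W_r(t)\le e^{-|P|/(2r)}c(t)/r$. Together these contribute at most $e^{-|P|/(2r)}|P|^2/r\le3r$. This proves the first claim.

Factoring a difference of squares gives $W_r(t)\le2e^{-\delta(t)/(2r)}W_{2r}(t)$. By Jensen's inequality,
$$e^{\bar\delta_r/(2r)}\le\sum_tw_r(t)e^{\delta(t)/(2r)}\le\frac{2Z_{2r}}{Z_r}.$$
The logarithms telescope, so $\sum_{r\in\mathcal R}\bar\delta_r/r\le2(\ell+1)\ln2+2\ln n^2\le6\ell$.

The terms with $t=\infty$ contribute $6\ell\sum_ry_re^{-y_r}$, where $y_r=|P|/(6\ell r)$. Since $ye^{-y}\le2\int_{y/2}^ye^{-x}dx$, this is at most $12\ell$. □

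**Lemma 4.2.** *Let $r\in\mathcal R$ and $s\in\mathbb Z^d$ satisfy $r/2<\delta(s)\le r$. Put $\kappa(t)=|\{q\in E(t):q+s\notin E(t)\}|$. Then*
$${\sum_t}^{*}w_r(t)\kappa(t)\ge r/24.$$

*Proof.* If $|P|\le6\ell r$, the term $t=\infty$ is at least $\delta(s)/e$, which suffices. Assume that $|P|>6\ell r$.

Write $\nabla_tf(q)=f(q)-f(q+t)$, and let $\Gamma(t)=\|\nabla_t\nabla_s\mathbf 1_P\|$. This function is symmetric and subadditive. The function $\nabla_t\mathbf 1_P$ is $\mathbf 1_{E(t)}$ minus a translate of $\mathbf 1_{E(-t)}$, so
$$\Gamma(t)\le2\kappa(t)+2\kappa(-t).$$
For bits $a,b,c$ we have $|a-2b+c|=|a-b|+|b-c|$. Therefore $\Gamma(s)=2\|\nabla_s\mathbf 1_P\|=4\delta(s)$.

Let $G=\{t:\delta(t)\le|P|/2\}$. Its complement in $\mathbb Z^d$ has $w_r$-weight at most $n^2e^{-3\ell}\le1/2$. For $t\in G$ we have $\delta(t+s)\le\delta(t)+r\le|P|-r$, and hence
$$W_r(t+s)\ge(1-e^{-1})e^{-\delta(t+s)/r}\ge W_r(t)/5.$$
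Combining these facts,
$$r\le\frac{\Gamma(s)}2\le\sum_{t\in G}w_r(t)\big(\Gamma(t)+\Gamma(t+s)\big)\le6\sum_tw_r(t)\Gamma(t)\le24\sum_tw_r(t)\kappa(t).\qquad\square$$

**Lemma 4.3.** *If $Q=P\cup\{z\}$ with $z\notin P$, then*
$${\sum_t}^{*}\big\|w_r^Q(t)\mathbf 1_{E^Q(t)}-w_r^P(t)\mathbf 1_{E^P(t)}\big\|\le29+16\mu_r^P.$$

*Proof.* Let $V(t)=e^{|P|/r}W_r(t)$. This equals $e^{c(t)/r}-1$ for $t\ne0$, and $e^{c(0)/r}$ for $t=0$. On $\mathbb Z^d$ the weights $w_r$ are proportional to $V$, and $\sum_tV^P(t)\ge|P|^2/r$.

The increments $\gamma(t)=c^Q(t)-c^P(t)$ lie in $\{0,1,2\}$ and sum to $2|P|+1\le3|P|$. Since $e^y-1\le4y$ on $[0,2]$,
$$0\le V^Q(t)-V^P(t)\le4(V^P(t)+1)\gamma(t)/r.$$
Put $\eta(t)=(V^Q(t)-V^P(t))/\sum_{t'}V^P(t')$ and $\bar\eta=\sum_t\eta(t)$. Then
$$\eta(t)\le\frac{8w_r^P(t)}r+\frac{4\gamma(t)}{|P|^2},\qquad\bar\eta\le\frac8r+\frac{12}{|P|}.$$
As $w_r^Q=(w_r^P+\eta)/(1+\bar\eta)$, we have $|w_r^Q-w_r^P|\le\eta+\bar\eta\,w_r^P$. Using $\delta^P\le|P|$, we obtain
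$$\sum_t|w_r^Q(t)-w_r^P(t)|\,\delta^P(t)\le16\bar\delta_r^P/r+24.$$
The corresponding term for $t=\infty$ is at most $w_r^P(\infty)|P|/(6\ell r)\le1$.

It remains to replace $E^P(t)$ by $E^Q(t)$. These sets differ in at most two points, and ${\sum_t^*}w_r^Q(t)\le2$, so this adds at most 4. □

We now describe the sampling experiment. Let $\Lambda=18\ell$ and $N=120\Lambda\ell$. A *trial* returns each triple $(r,t,q)$, with $r\in\mathcal R$, $t\in\mathbb Z^d\cup\{\infty\}$ and $q\in E(t)$, with probability $w_r(t)/(\Lambda r)$. Otherwise it returns a blank. By Lemma 4.1, these probabilities sum to at most one. Perform $N$ independent trials, and independently choose a uniform *anchor* $p\in P$.

For $r\in\mathcal R\cup\{2^{\ell+1}\}$, the *label* $\lambda_r$ is obtained from the sequence of trials in two steps. First, every outcome of scale less than $r$ is replaced by a blank. Second, every remaining outcome $(r',t,q)$ is replaced by $(r',t,q-p)$.

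The label $\lambda_{2r}$ is a function of $\lambda_r$, which we write as $\lambda_r^+$. The possible labels thus form a tree, with one level for each $r$ and with the all-blank label at the root. The *candidates* for a label $\lambda$ are
$$C(\lambda)=\{p'\in P:\ p'+a\in E(t)\text{ for every entry }(r',t,a)\text{ of }\lambda\}.$$

Let $b_r=1-\sum_{r'\ge r}\mu_{r'}/\Lambda$, where $r'$ ranges over $\mathcal R$. This is the probability that a given entry of $\lambda_r$ is blank. If $\lambda$ has $j$ blanks, the joint law of $(p,\lambda_r)$ is
$$J_r(p,\lambda)=\mathbf 1[p\in C(\lambda)]\,\omega_r(\lambda),\qquad\omega_r(\lambda)=\frac{b_r^{\,j}}{|P|}\prod_{(r',t,a)\text{ in }\lambda}\frac{w_{r'}(t)}{\Lambda r'}. \tag{4}$$
In particular, given $\lambda_r=\lambda$, the anchor is uniform on $C(\lambda)$.

**Lemma 4.4.** *With probability at least $1-n^{-4}$, we have $\delta(p'-p)\le r/2$ for all $r\in\mathcal R\cup\{2^{\ell+1}\}$ and all $p'\in C(\lambda_r)$. In that event $C(\lambda_1)=\{p\}$.*

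*Proof.* Condition on $p$, and fix $p'\in P\setminus\{p\}$. Put $s=p'-p$, and choose $r_0\in\mathcal R$ with $r_0/2<\delta(s)\le r_0$. The claim for $p'$ is automatic when $r>r_0$.

By Lemma 4.2, each trial returns some $(r_0,t,q)$ with $q+s\notin E(t)$ with probability at least $1/(24\Lambda)$. One such outcome excludes $p'$ from $C(\lambda_r)$ for all $r\le r_0$. The probability that none occurs is at most $e^{-5\ell}\le n^{-5}$. A union bound over $p'$ finishes the proof. □

Let $\alpha_r$ be the law of $\lambda_r$. For a label of positive probability, define
$$X(\lambda)=\frac1{|C(\lambda)|}\sum_{p\in C(\lambda)}\mathbf 1_{P-p},\qquad Y_r(\lambda)=X(\lambda)-X(\lambda^+).$$
At the root, $X$ equals the normalized difference histogram $H=|P|^{-1}\sum_{p\in P}\mathbf 1_{P-p}$. Let $\tau_r=r(1-e^{-|P|/r})$, which lies between $\frac12\min(r,|P|)$ and $\min(r,|P|)$.

Our invariant is the concatenation
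$$\Phi P=\big(H,\ (A_r,B_r)_{r\in\mathcal R}\big),\qquad A_r=\big(\tau_r\alpha_r(\lambda)\big)_\lambda,\qquad B_r=\big(\alpha_r(\lambda)Y_r(\lambda)\big)_\lambda.$$
Here $\lambda$ ranges over all conceivable labels, and those of probability zero contribute zero. We set $\Phi\emptyset=0$. Labels are expressed relative to the anchor, so $\Phi$ is an invariant.

**Lemma 4.5.** *For all $P,Q\in\mathbb Z^d(\le n)$, we have $\|\Phi P-\Phi Q\|\ge\langle P\,\Delta\,Q\rangle/30$.*

*Proof.* If $Q$ is empty, this follows from $\|H^P\|=|P|$. So assume that both sets are nonempty.

Couple the two experiments so that, for every $r$ and $\lambda$,
$$\Pr[\lambda_r^P=\lambda_r^Q=\lambda]=\min\big(\alpha_r^P(\lambda),\alpha_r^Q(\lambda)\big).$$
To do so, process the tree of labels from the leaves upward. At each node, match as much as possible of the still unmatched mass below it. Then draw the anchors $p\in P$ and $q\in Q$ from their conditional laws.

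Let $\mathcal G$ be the event that the conclusion of Lemma 4.4 holds in both experiments. It has probability at least $7/8$. On $\mathcal G$,
$$\mathbf 1_{P-p}=H^P+\sum_{r\in\mathcal R}Y_r^P(\lambda_r^P),\qquad\|Y_r^P(\lambda_r^P)\|\le\min(3r,2|P|)\le6\tau_r^P,$$
and likewise for $Q$. Since $\langle P\,\Delta\,Q\rangle\le\|\mathbf 1_{P-p}-\mathbf 1_{Q-q}\|$, it follows that
$$\tfrac78\langle P\,\Delta\,Q\rangle\le\|H^P-H^Q\|+\sum_{r\in\mathcal R}\mathbb E\Big[\mathbf 1_{\mathcal G}\,\big\|Y_r^P(\lambda_r^P)-Y_r^Q(\lambda_r^Q)\big\|\Big]. \tag{5}$$

Fix $r$, and put $\tau=\max(\tau_r^P,\tau_r^Q)$ and $\theta=\|\alpha_r^P-\alpha_r^Q\|$. Because $\|A_r\|=\tau_r$,
$$\tau\theta\le\|A_r^P-A_r^Q\|+|\tau_r^P-\tau_r^Q|\le2\|A_r^P-A_r^Q\|.$$
The two labels differ with probability $\theta/2$, and this case contributes at most $6\tau\theta$ to the expectation in (5). A common label $\lambda$ that can occur on $\mathcal G$ contributes at most
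$$\alpha_r^P(\lambda)\,\|Y_r^P(\lambda)-Y_r^Q(\lambda)\|\le\|B_r^P(\lambda)-B_r^Q(\lambda)\|+6\tau\,|\alpha_r^P(\lambda)-\alpha_r^Q(\lambda)|.$$
The expectation is thus at most $\|B_r^P-B_r^Q\|+12\tau\theta$. The right side of (5) is therefore at most $24\|\Phi P-\Phi Q\|$. □

**Lemma 4.6.** *For all $P,Q\in\mathbb Z^d(\le n)$, we have $\|\Phi P-\Phi Q\|\le O(\ell^2)\,\langle P\,\Delta\,Q\rangle$.*

*Proof.* After an optimal translation, we can pass from $P$ to $Q$ by deletions followed by insertions. So it suffices to treat $Q=P\cup\{z\}$ with $z\notin P$. If $P$ is empty, then $\|\Phi Q\|\le\ell+2$. Assume that it is nonempty.

The vector $|Q|H^Q-|P|H^P$ has norm $2|P|+1$, and $\|H^P\|=|P|$. Hence $\|H^Q-H^P\|\le(3|P|+1)/|Q|\le3$.

Let $\varepsilon_r=\|J_r^P-J_r^Q\|$. The pair $(p,\lambda_r)$ is a fixed function of $N+1$ independent variables: the anchor, and the trials with scales below $r$ blanked out. The two anchor laws are at distance $2/|Q|$. By Lemma 4.3,
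$$\varepsilon_r\le\frac2{|Q|}+\frac{2N}\Lambda\sum_{r'\ge r}\frac{29+16\mu_{r'}^P}{r'},$$
where the factor 2 in the second term accounts for blanks. We have $N/\Lambda=O(\ell)$ and $\sum_{r\le r'}r\le2r'$, so Lemma 4.1 gives
$$\sum_{r\in\mathcal R}\min(r,|Q|)\,\varepsilon_r=O(\ell^2). \tag{6}$$
It remains to show that $A_r$ and $B_r$ each change by $O(1+\min(r,|Q|)\varepsilon_r)$. For $A_r$, this follows from $|\tau_r^P-\tau_r^Q|\le1$ and $\|\alpha_r^P-\alpha_r^Q\|\le\varepsilon_r$.

For $B_r$, let $U_\lambda$ be the uniform law on $C(\lambda)$, or zero if that set is empty. Put $\nu(p,\lambda,p')=J_r(p,\lambda)\,U_{\lambda^+}(p')$. By (4),
$$B_r(\lambda)=\sum_{p,p'}\nu(p,\lambda,p')\,\big(\mathbf 1_{P-p}-\mathbf 1_{P-p'}\big). \tag{7}$$
Also by (4), $J_{2r}(p',\lambda')=\alpha_{2r}(\lambda')U_{\lambda'}(p')$. Therefore
$$\begin{aligned}\|\nu^P-\nu^Q\|&\le\varepsilon_r+\sum_{\lambda'}\alpha_{2r}^P(\lambda')\,\|U_{\lambda'}^P-U_{\lambda'}^Q\|\\&\le\varepsilon_r+\|J_{2r}^P-J_{2r}^Q\|+\|\alpha_{2r}^P-\alpha_{2r}^Q\|\le3\varepsilon_r.\end{aligned}$$
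The last step holds because $J_{2r}$ and $\alpha_{2r}$ are images of $J_r$ under fixed maps.

Replacing $P$ by $Q$ in the indicator vectors of (7) changes $B_r$ by at most 2. Hence
$$\|B_r^P-B_r^Q\|\le2+\sum_{p,\lambda,p'}\big|\nu^P(p,\lambda,p')-\nu^Q(p,\lambda,p')\big|\cdot2\delta^Q(p'-p).$$
The terms with $\delta^Q(p'-p)\le2r$ sum to at most $12\min(r,|Q|)\varepsilon_r$. In every other term, $\delta^P(p'-p)\ge\delta^Q(p'-p)-1>r$. By Lemma 4.4, those terms have mass at most $n^{-4}$ under each of $\nu^P$ and $\nu^Q$, so they contribute at most $4n^{-3}$. Summing over $r$ and applying (6) completes the proof. □

## 5. EMBEDDING

We now prove Theorem 2. By (4) and (7), the blocks of $\Phi$ are
$$H=\frac1{|P|}\sum_{p\in P}\mathbf 1_{P-p},\qquad A_r(\lambda)=\tau_r\,\omega_r(\lambda)\,|C(\lambda)|,$$
$$B_r(\lambda)=\frac{\omega_r(\lambda)}{|C(\lambda^+)|}\sum_{p\in C(\lambda)}\ \sum_{p'\in C(\lambda^+)}\big(\mathbf 1_{P-p}-\mathbf 1_{P-p'}\big). \tag{8}$$
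For fixed $p$ and $\lambda$, the indicator of $p\in C(\lambda)$ has order at most $2N+1$ as a function of $P$. So $|C(\lambda)|$ and the sums of indicator vectors in (8) are invariants of order $O(N)=O(\log^2n)$. We replace the remaining factors by polynomials.

Let $\varepsilon=n^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. For each $r\in\mathcal R$ we have $r\le2n$, and Lemma 2.2 supplies the following approximations with error at most $\varepsilon$.

| Polynomial | Approximates | Interval | Degree |
|---|---|---|---|
| $\varphi_r$ | $e^{-x/r}$ | $[0,n]$ | $O(\sqrt{n/r}\,\log n)$ |
| $\xi_r$ | $e^{-x/(6\ell r)}$ | $[0,n]$ | $O(\sqrt n\log n)$ |
| $\psi_r$ | $1/x$ | $[1/2,13r]$ | $O(\sqrt r\log n)$ |
| $\chi$ | $1/x$ | $[1/2,n]$ | $O(\sqrt n\log n)$ |

Put $\widetilde W_r(0)=1$, and $\widetilde W_r(t)=\varphi_r(\delta(t))-\varphi_r(|P|)$ for $t\ne0$. The latter is exactly zero when $t\notin P-P$. Define
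$$\widetilde Z_r=\sum_t\widetilde W_r(t),\qquad\widetilde w_r(t)=\widetilde W_r(t)\,\psi_r(\widetilde Z_r),\qquad\widetilde w_r(\infty)=\xi_r(|P|).$$
We obtain $\Psi$ from (4) and (8) by the following substitutions:

- $\widetilde w_r$ for $w_r$, including inside $\mu_r$ and $b_r$;
- $r(1-\varphi_r(|P|))$ for $\tau_r$;
- $\chi(|P|)$ for $1/|P|$, and $\chi(|C(\lambda^+)|)$ for $1/|C(\lambda^+)|$.

A tilde denotes the result of these substitutions. Every factor is an invariant, so $\Psi$ is an invariant. Also $\Psi\emptyset=0$, since the sums in (8) are then empty.

We first bound the order. Each $\delta(t)$ has order at most 2, so $\widetilde W_r(t)$ and $\widetilde Z_r$ have order $O(\sqrt{n/r}\log n)$. After composition with $\psi_r$, the weight $\widetilde w_r(t)$ has order
$$O\big(\sqrt{n/r}\,\log n\big)\cdot O\big(\sqrt r\log n\big)=O(\sqrt n\log^2n).$$
The same bound holds for $\widetilde w_r(\infty)$ and $\widetilde b_r$. Up to a constant, $\widetilde\omega_r(\lambda)$ is the product of $\chi(|P|)$ and $N$ such factors, so it has order $O(\sqrt n\log^4n)$. The factor $\chi(|C(\lambda^+)|)$ has order $O(\sqrt n\log^3n)$, as do the remaining factors. Thus $\Psi$ has order $O(\sqrt n\log^4n)$.

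Next we bound the error for nonempty $P$. We have $|\widetilde Z_r-Z_r|\le2n^2\varepsilon$. By Lemma 4.1, $\widetilde Z_r$ therefore lies in $[1/2,13r]$, where $\psi_r$ is accurate. It follows that $|\widetilde w_r(t)-w_r(t)|=O(n^2\varepsilon)$.

At most $(\ell+1)(n^2+1)n$ nonblank outcomes of a trial have a nonzero exact or approximate weight. So the substitutions turn the law of a trial, with scales below $r$ blanked out, into a signed measure within $n^{O(1)}\varepsilon$ of it. They change the law of the anchor by at most $n\varepsilon$.

If signed measures are within $\eta_i$ of probability measures, then the two product measures are within $\prod_i(1+\eta_i)-1$ of each other. Applying this to the anchor and the $N$ trials gives
$$\sum_\lambda|C(\lambda)|\,\big|\widetilde\omega_r(\lambda)-\omega_r(\lambda)\big|=\|\widetilde J_r-J_r\|\le n^{O(1)}\varepsilon.$$
Labels with $C(\lambda)=\emptyset$ contribute zero to both $\Phi$ and $\Psi$. For the other labels, $1\le|C(\lambda^+)|\le n$, so $\chi(|C(\lambda^+)|)$ has relative error at most $n\varepsilon$. The same is true of $\chi(|P|)$. Each vector summed in (8) has norm at most $2n$. Finally, $\tau_r\le n$ and $|\widetilde\tau_r-\tau_r|\le2n\varepsilon$.

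Summing over the $2\ell+3$ blocks gives $\|\Psi P-\Phi P\|\le n^{O(1)}\varepsilon$, with an exponent that does not depend on $c_0$. We choose $c_0$ so that this is at most $1/120$. Nonzero distances are at least 1, so Lemmas 4.5 and 4.6 yield
$$\frac1{60}\langle P\,\Delta\,Q\rangle\le\|\Psi P-\Psi Q\|\le O(\log^2n)\,\langle P\,\Delta\,Q\rangle.$$

It remains to count coordinates. If $P\subseteq\mathbb Z_u^d$, every vector of $\mathbb Z^d$ that appears in the index of a nonzero coordinate lies in $\{1-u,\dots,u-1\}^d$. This set has at most $u^{2d}$ elements. An index consists of $O(N)$ such vectors, scales and special symbols. When $u^d\le n^c$, there are thus $2^{O((1+c)\log^3n)}$ relevant coordinates. This proves Theorem 2. □

## 6. CONCLUSIONS

Three-point counts identify an integer point set up to translation, but no linear function of them gives a good embedding. For sets of at most $n$ points on a grid of side at least $n$, the order needed for polylogarithmic distortion in $L_1$ is $\sqrt n$, up to polylogarithmic factors. The probes of Cho and Mount can therefore be shortened quadratically, if a large target dimension is allowed, and essentially no further.

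Three questions remain open. First, our bounds meet at the threshold, but we have not shown that distortion close to $n/k^2$ is attainable when $k$ is much smaller than $\sqrt n$. Second, for arbitrary norms our results place the threshold only between $n^{1/4}$ and $n^{1/2}$, up to polylogarithmic factors. Third, we do not know whether order close to $\sqrt n$ is compatible with near-linear dimension and running time.
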